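# The Complexity of Regularized Projection Matrix Approximation with Piecewise Polynomial Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized projection matrix approximation adds an entrywise penalty to the objective of spectral clustering. Its known solvers are guaranteed, in general, only to reach KKT points. This paper determines when the global optimum can be computed, in the worst case and to inverse-polynomial additive error. We treat every fixed convex piecewise polynomial penalty $g$ with rational data, Lipschitz derivative and minimum value $g(0)=0$. When the number of clusters $K$ is part of the input, the problem is NP-hard unless $g$ is quadratic on $[-1/2,1]$, in which case the penalty has no effect. For each fixed $K\ge2$, it is solvable in polynomial time if $g$ is quadratic near zero, and NP-hard otherwise. Restricting the penalty weight $\lambda$ to a small constant multiple of the eigengap $\gamma$ makes it tractable if $g''$ is continuous at zero, and leaves it NP-hard if $g''$ jumps there. For a jump $\Delta\neq0$ and large $K$, the transition occurs at $\lambda|\Delta|\sqrt K=(4+o(1))\gamma$.

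## 1. Introduction

Community detection seeks to divide $n$ objects into $K$ groups using a symmetric affinity matrix $A\in\mathbb R^{n\times n}$. Spectral clustering starts from the point of $\mathcal P_K$ nearest to $A$, where $\mathcal P_K$ is the set of rank-$K$ orthogonal projections. The projection of an ideal partition is also non-negative, bounded and sparse. To encourage these properties, Zhai, Xu, Wu and Li [1] proposed the regularized projection matrix approximation (RPMA) problem

$$
\min_{X\in\mathcal P_K}F(X)=\|A-X\|_F^2+\lambda\sum_{i,j}g(X_{ij}).\tag{1}
$$

Here $g$ belongs to the class $\mathcal G$ of non-negative convex functions with a Lipschitz derivative, and $\ell>0$ denotes a Lipschitz constant. They showed that, under an eigenvalue separation assumption, the limit points of an alternating direction method of multipliers (ADMM) satisfy the KKT conditions. They left the computation of a global solution open.

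We determine how far this guarantee can be strengthened for each fixed piecewise polynomial $g\in\mathcal G$ with rational data and $g(0)=0$. All complexity statements concern the worst case and inverse-polynomial additive error. Write $\gamma$ for the gap between the $K$-th and $(K+1)$-th largest eigenvalues of $A$. There are three regimes, and a different feature of $g$ decides each one.

*Arbitrary number of clusters:* A penalty that is quadratic on $[-1/2,1]$ is constant on $\mathcal P_K$, so (1) is spectral clustering. Every other penalty makes (1) NP-hard.

*Fixed number of clusters:* For each $K\ge2$, the problem is solvable in polynomial time if $g$ is quadratic in a neighborhood of zero. Otherwise it is NP-hard.

*Weak regularization:* The deciding quantity is the curvature jump $\Delta=g''(0+)-g''(0-)$. If $\Delta=0$, ADMM converges to the global minimizer from every starting point once $\lambda/\gamma$ is below a constant that depends only on $g$. If $\Delta\ne0$, no such constant gives tractability unless P = NP. In that case, for each $\varepsilon\in(0,1)$ and sufficiently large $K$, the problem is tractable under the condition $\lambda|\Delta|\sqrt K\le(4-\varepsilon)\gamma$. It is NP-hard when $4-\varepsilon$ is replaced by $4+\varepsilon$.

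These criteria separate the penalties of [1]. The Huber penalty with a fixed parameter is tractable in the last two regimes. The non-negativity penalty is hard for two clusters. As $K$ grows, it is hard already at $\lambda\approx2\gamma/\sqrt K$, and the constant 2 is optimal.

### 1.1. Related works

The bounded version of (1) was introduced in [2]. Liang and Zhai [3] studied the critical points of (1) under weak regularization. For $g\in C^2$ with $|g'|\le M$, they obtain a strict local minimizer near the spectral solution when $\lambda(\ell+2Mn)<2\gamma$. Our conditions give global solutions, do not involve $n$, and allow discontinuous $g''$, as the penalties of [1] require. Eigengap conditions also underlie the contraction analysis of Cai, Zhang, Bai and Li [4] and the exactness of convex relaxations in Garber and Fisher [5]. Theorem 1 combines these ideas with a dimension-free bound on the penalty gradient. Theorem 2 needs a different method, because it assumes no eigengap for the gradient.

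Lai, Lim and Ye [6] proved that optimizing a general quadratic polynomial over $\mathcal P_K$ is NP-hard. Their reduction stores a graph in the nonlinear term. In (1) the nonlinear term is fixed, and the input enters only linearly. We are not aware of an earlier classification of the penalties in (1).

Our reductions start from the Motzkin–Straus theorem [7]. They adapt known hardness arguments for copositivity [8], cubic forms [9] and sums of fourth powers [10]; a related quartic problem on the sphere is treated in [11]. The threshold construction uses the mutually unbiased bases of Wocjan and Beth [12]. The algorithm for fixed $K$ uses the sampling theorem of Grigoriev and Pasechnik [13], with an enumeration of active sets in the spirit of [14].

## 2. Penalties and Their Types

Let $\mathcal G_0$ consist of those $g\in\mathcal G$ with $g(0)=0$ that are piecewise polynomial, with finitely many pieces and rational coefficients and breakpoints. Then $g'(0)=0$. The condition $g(0)=0$ is a normalization: subtracting the tangent line at zero only shifts $A$ by a multiple of the all-ones matrix.

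Throughout, $g\in\mathcal G_0$ is fixed, implicit constants may depend on $g$, and $L=\lambda\ell$. The functions $g'$, $h'$, $r$ and $|\cdot|$ act on matrices entrywise. Eigenvalues $\mu_i(\cdot)$ are listed in decreasing order.

### 2.1. Four Types

Put $c=(g''(0+)+g''(0-))/2$. There is a constant $b$ such that

$$
g'(t)=ct+\frac\Delta2|t|+r(t),\qquad |r(t)|\le bt^2\quad(t\in\mathbb R).\tag{2}
$$

Define $h(t)=g(t)-ct^2/2$ and $H(X)=\sum_{i,j}h(X_{ij})$. Then $h'$ is $\ell$-Lipschitz and

$$
\Big|h(t)-\frac\Delta4t|t|\Big|\le b|t|^3.\tag{3}
$$

Since $\|X\|_F^2=K$ on $\mathcal P_K$, the objective $F$ differs there by a known constant from

$$
f(X)=-2\langle A,X\rangle+\lambda H(X).
$$

The entries of a projection lie in $[-1/2,1]$. Each penalty has exactly one of the following types.

- **Type I:** $h$ vanishes on $[-1/2,1]$.
- **Type II:** $h$ vanishes near zero, but not on all of $[-1/2,1]$.
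- **Type III:** $\Delta=0$, but $h$ does not vanish on any neighborhood of zero.
- **Type IV:** $\Delta\ne0$.

For type I, problem (1) is solved by one eigendecomposition.

### 2.2. Bounded, Non-negativity and Sparsity Penalties

The non-negativity penalty $\min\{t,0\}^2$ has type IV, with $\Delta=-2$. The same holds for the bounded penalty $\min\{t-\alpha,0\}^2+\min\{\beta-t,0\}^2$ with $\alpha=0<\beta$, the choice made in [1]. If $\alpha<0<\beta<1$, the bounded penalty has type II.

The Huber penalty equals $t^2/(2\delta)$ for $|t|\le\delta$ and $|t|-\delta/2$ otherwise. For $0<\delta<1$ it has type II, with $c=\ell=1/\delta$ and $b=1/(4\delta^2)$. A penalty equal to $t^4$ on $[-1,1]$ has type III.

### 2.3. The Classification

An instance consists of rational data $A$, $\lambda>0$, $\eta>0$ and an integer $1\le K<n$. The task is to compute $\min F$ within $\eta$. A family of instances is *tractable* if this can be done deterministically in time polynomial in the input length and in $(\|A\|_F+\lambda)/\eta$. It is *hard* if the task is NP-hard even when this ratio is polynomially bounded in $n$. No family is both unless P = NP. Our algorithms also return a nearly optimal projection.

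**Table 1.** Complexity of (1) for a fixed $g\in\mathcal G_0$. The entries follow from Theorems 1–5.

| Type | $K$ in the input | Fixed $K\ge2$ | $K$ in the input and $\lambda\le\varepsilon\gamma$ |
|---|---|---|---|
| I | tractable | tractable | tractable |
| II | hard | tractable | tractable for small $\varepsilon$ |
| III | hard | hard | tractable for small $\varepsilon$ |
| IV | hard | hard | hard for every $\varepsilon>0$ |

## 3. First-order Optimal Condition

For symmetric $X$, let

$$
M(X)=2A-\lambda g'(X).
$$

This map is $L$-Lipschitz in the Frobenius norm. The KKT condition of [1] says that $X$ commutes with $M(X)$. We also need to know which eigenvalues $X$ selects. Call $X\in\mathcal P_K$ *$\rho$-fixed* if it maximizes $\langle M(X)+\rho X,\cdot\,\rangle$ over $\mathcal P_K$.

**Lemma 1.** *Every global minimizer of (1) is $L$-fixed. If $X$ is $\rho$-fixed with $\rho\ge0$, then $X$ commutes with $M=M(X)$. The eigenvalues of $M$ on the range of $X$ are at least $\mu_K(M)-\rho$, and those on its kernel are at most $\mu_{K+1}(M)+\rho$.*

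The next lemma shows that only the curvature jump can make the spectral norm of the penalty gradient grow with $K$.

**Lemma 2.** *Every $X\in\mathcal P_K$ satisfies $\|r(X)\|_2\le b$, and*

$$
\|g'(X)\|_2\le\frac{|\Delta|}2\sqrt K+b+c,\qquad \|g'(X)\|_F\le\ell\sqrt K.
$$

All proofs are given in the Appendix.

## 4. Algorithm

### 4.1. Alternating Method without a Curvature Jump

The ADMM of [1] uses $\rho=3L$ and the augmented Lagrangian

$$
\mathcal L_\rho=\|A-X\|_F^2+\lambda\sum_{i,j}g(Y_{ij})+\frac\rho2\|X-Y\|_F^2+\langle\Lambda,X-Y\rangle.
$$

Each iteration minimizes over $X\in\mathcal P_K$, minimizes over $Y$, and then adds $\rho(X-Y)$ to $\Lambda$.

**Theorem 1.** *Suppose that $\Delta=0$ and $\lambda(2b+2c+3\ell)<2\gamma$. Then (1) has a unique global minimizer, and the ADMM iterates $X_k$ converge to it from every symmetric initialization. This family of instances is tractable.*

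The hypothesis keeps the eigengap of $M(X)$ above $\rho$ everywhere on $\mathcal P_K$.

### 4.2. Window Search with a Curvature Jump

When $\Delta\ne0$, Lemma 2 and Weyl's inequality guarantee an eigengap only up to about $\lambda|\Delta|\sqrt K=2\gamma$. Up to twice this value, however, only boundedly many eigenvalues lie near the cutoff between the $K$-th and $(K+1)$-th. We search over this small window and recover the rest of the solution by a contraction.

Let $P$ be the leading rank-$K$ spectral projection of $A$, and put

$$
M_0=M(P),\qquad \mu=\frac{\mu_K(M_0)+\mu_{K+1}(M_0)}2,\qquad \kappa=\frac{4\ell}{|\Delta|},\qquad w=3\kappa L.
$$

Let $W$ be the spectral projection of $M_0$ for $[\mu-3w,\mu+3w]$. Define two continuous functions, interpolating linearly where they are not specified:

- $\sigma(t)=0$ for $t\le\mu-w$, and $\sigma(t)=1$ for $t\ge\mu+w$;
- $\chi(t)=1$ for $|t-\mu|\le w$, and $\chi(t)=0$ for $|t-\mu|\ge2w$.

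These two functions act on symmetric matrices through their eigenvalues. For symmetric $B$, set

$$
T_B(X)=\sigma(M(X))+\chi(M(X))\,B\,\chi(M(X)).
$$

> **Algorithm 1: Window search with accuracy $\xi\in(0,1)$**
>
> 1. Form a Frobenius $\xi$-net of $\{B=B^T:\ B=WBW,\ \|B\|_2\le2\}$.
> 2. For each $B$ in the net, start at $P$ and apply $T_B$ a total of $\lceil\log_2(\kappa/\xi)\rceil$ times.
> 3. Round each result to a nearest point of $\mathcal P_K$, and return one with the smallest value of $F$.

**Theorem 2.** *Let $\Delta\ne0$ and $0<\varepsilon<1$. There is $K_0=K_0(g,\varepsilon)$ with the following property. If $K\ge K_0$ and*

$$
\lambda|\Delta|\sqrt K\le(4-\varepsilon)\gamma,
$$

*then $\operatorname{rank}W\le16\kappa^2/\varepsilon^2$, and every global minimizer is within Frobenius distance $6\xi$ of a candidate in Step 3. This family of instances is tractable.*

### 4.3. Enumeration for a Fixed Number of Clusters

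If $h$ vanishes near zero, only boundedly many rows of a projection of fixed rank contribute to $H$. We can enumerate the possible sets of such rows.

**Theorem 3.** *Let $g$ have type II and let $K$ be fixed. Given a rational $\tau$, one can decide in polynomial time whether $\min f\le\tau$ and, if so, produce an algebraic $X\in\mathcal P_K$ with $f(X)\le\tau$. In particular, (1) is tractable.*

The other rows must remain small, which appears to require about $n$ further constraints. A connectedness argument shows that these constraints can be omitted.

## 5. Lower Bounds

In this section the constructed instances have $\lambda=1$. This loses nothing, since $A$ and $\lambda$ can be scaled together.

### 5.1. Reduction to the Sphere

Let $S$ be a projection and let $s\in\{1,-1\}$. Let $V$ have orthonormal columns, lying in the kernel of $S$ if $s=1$ and in its range if $s=-1$. Put $K=\operatorname{rank}S+s$, and define

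$$
X_y=S+sVyy^TV^T\in\mathcal P_K\quad(\|y\|=1),
$$

$$
D(X)=H(X)-H(S)-\langle h'(S),X-S\rangle.
$$

**Lemma 3.** *Let $B$ be symmetric, $\theta\ge0$ and $T\ge4\ell$. Define $A$ by*

$$
2A=(\theta+2T)S+sV(TI-B)V^T+h'(S).\tag{4}
$$

*Up to an explicit additive constant, $\min F$ is within $2(\ell+\|B\|_F)^2/T$ of*

$$
\min_{\|y\|=1}\ D(X_y)+y^TBy.
$$

The error does not depend on $S$ or $\theta$, which is essential for Theorem 5. When $\Delta=0$, very small entries contribute almost nothing to $H$. This lets us drop the orthogonality requirements.

**Lemma 4.** *Suppose that $\Delta=0$. Let $Z\succeq0$ have rank at most $K-1$, let $Z+EE^T\preceq I$, and let $B$ be symmetric. Computing*

$$
\min_{\|y\|=1}\ H(Z+Eyy^TE^T)+y^TBy
$$

*within $\eta$ reduces to a rank-$K$ instance of (1). The size and entries of this instance are polynomially bounded in the dimensions, $K$, $\|B\|_F$ and $1/\eta$.*

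### 5.2. Hardness for Non-quadratic Penalties

Types II, III and IV produce, respectively, the three functions below. The penalty dictates the sign, so both signs are needed.

**Lemma 5.** *For either fixed sign, it is NP-hard to compute $\min_{\|y\|=1}\{\pm\psi(y)+y^TBy\}$ to inverse-polynomial additive error, with polynomially bounded data, in each of the following cases:*

*(a) $\psi(y)=\sum_{i=1}^m\langle v_i,y\rangle^4$ for given vectors $v_i$;*

*(b) $\psi(y)=p(y)^2$ for a given cubic form $p$;*

*(c) $\psi(y)=\phi(y)^2$, where $\phi(y)=\sum_iy_i|y_i|$.*

**Theorem 4.** *If $g$ has type II, then (1) is hard when $K$ is part of the input. If $g$ has type III, it is hard for every fixed $K\ge2$. If $g$ has type IV, it is hard for every fixed $K\ge1$.*

### 5.3. Hardness under Weak Regularization

To match Theorem 2, we need a projection $Q$ for which $|Q|$ is nearly of rank one, with its leading direction in the kernel of $Q$.

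**Lemma 6.** *Let $q$ be a power of two. In time polynomial in $q$, one can construct a projection $Q$ of order $2q^3$ and rank $q^2$ such that the normalized all-ones vector $e$ satisfies*

$$
Qe=0,\qquad \big\||Q|-q\,ee^T\big\|_2\le2.
$$

**Theorem 5.** *Let $\Delta\ne0$. For every $\varepsilon>0$ and $K_0\ge1$, the instances with*

$$
K\ge K_0,\qquad \lambda|\Delta|\sqrt K\le(4+\varepsilon)\gamma
$$

*form a hard family. In particular, so do the instances with $\lambda\le\varepsilon\gamma$.*

After scaling, the matrix $A$ in this construction is arbitrarily close to an exact rank-$K$ projection in spectral norm. The penalty gradient moves one eigenvalue across the entire gap. This forces the optimizer to choose one new direction, and that choice encodes Lemma 5(c).

Finally, the lower bounds do not depend on allowing negative affinities.

**Proposition 1.** *Theorems 4 and 5 remain valid when $A$ is required to be positive definite with positive entries, provided the lower limits on fixed $K$ in Theorem 4 are increased by one.*

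## 6. Conclusion

For a fixed penalty in $\mathcal G_0$, three features decide whether the KKT guarantee of [1] can be upgraded to efficient global optimization. They are whether $g$ is quadratic on the range of projection entries, whether it is quadratic near zero, and whether its curvature jumps at zero. When it jumps, the largest tractable weight is asymptotically $4\gamma/(|\Delta|\sqrt K)$, unless P = NP.

The results have limits. The lower bounds do not exclude coarse approximation or good performance on random graphs. The running times in Theorems 2 and 3 have large exponents, and Theorem 3 does not give polynomial time when the Huber parameter shrinks with $n$. We have not classified type III at $K=1$, penalties that are not piecewise polynomial, or the exact threshold for small $K$.

## Appendix A. Proofs for Sections 3 and 4

We use the following facts for symmetric matrices $M,M'$; see [15].

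- **Weyl:** $|\mu_i(M)-\mu_i(M')|\le\|M-M'\|_2$.
- **Hoffman–Wielandt:** $\sum_i(\mu_i(M)-\mu_i(M'))^2\le\|M-M'\|_F^2$.
- **Davis–Kahan:** spectral projections $\Pi$ of $M$ and $\Pi'$ of $M'$, for sets at distance at least $w$, satisfy $\|\Pi\Pi'\|_F\le\|M-M'\|_F/w$.
- A Lipschitz function applied through eigenvalues keeps its Lipschitz constant in the Frobenius norm.

If $\Pi$ is a leading rank-$K$ projection of $M$, then writing $X\in\mathcal P_K$ in an eigenbasis of $M$ gives

$$
\langle M,\Pi-X\rangle\ge(\mu_K-\mu_{K+1})(K-\langle\Pi,X\rangle)=\frac{\mu_K-\mu_{K+1}}2\|\Pi-X\|_F^2.\tag{5}
$$

**Proof of Lemma 1.** For $X,X'\in\mathcal P_K$, smoothness gives

$$
F(X')-F(X)\le-\langle M(X),X'-X\rangle+\frac L2\|X'-X\|_F^2=-\langle M(X)+LX,X'-X\rangle.
$$

Thus a global minimizer is $L$-fixed.

A $\rho$-fixed $X$ is a leading projection of $M+\rho X$, so it commutes with $M$. Let $a$ be the least eigenvalue of $M$ on its range and $a'$ the greatest on its kernel. Then $a+\rho\ge a'$. Hence $\mu_K\le\max\{a,a'\}\le a+\rho$ and $\mu_{K+1}\ge\min\{a,a'\}\ge a'-\rho$. ∎

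**Proof of Lemma 2.** The absolute row sums of the symmetric matrix $r(X)$ are at most $b\sum_jX_{ij}^2=bX_{ii}\le b$. Also $\||X|\|_2\le\|X\|_F=\sqrt K$. The claims follow from (2) and $|g'(t)|\le\ell|t|$. ∎

**Proof of Theorem 1.** By Lemma 2, the $K$-th eigengap of $M(X)$ exceeds $\rho=3L$ for every $X\in\mathcal P_K$. By Lemma 1, a $\rho$-fixed $X$ is therefore the leading projection of $M(X)$. Convexity and (5) give

$$
F(X')-F(X)\ge\langle M(X),X-X'\rangle>0\qquad(X'\in\mathcal P_K,\ X'\ne X).
$$

Thus any $\rho$-fixed point is the unique global minimizer.

We now repeat the descent argument of [1]. The $Y$-update gives $\Lambda_k=\lambda g'(Y_k)$ for $k\ge1$. Each subsequent iteration therefore decreases $\mathcal L_\rho$ by at least $(\rho/2-L^2/\rho)\|Y_{k+1}-Y_k\|_F^2$. Smoothness gives $\mathcal L_\rho(X_k,Y_k,\Lambda_k)\ge F(X_k)\ge0$. It follows that $Y_{k+1}-Y_k\to0$, and the multiplier update gives $X_{k+1}-Y_{k+1}\to0$.

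Since $X_{k+1}$ maximizes $\langle M(Y_k)+\rho Y_k,\cdot\,\rangle$, every limit point is $\rho$-fixed. Compactness proves convergence.

For tractability, let $\Pi(X)$ be the leading projection of $M(X)$. Adding the inequalities (5) for $M(X)$ and $M(X')$ gives

$$
3L\|\Pi(X)-\Pi(X')\|_F\le\|M(X)-M(X')\|_F\le L\|X-X'\|_F.
$$

So iterating $\Pi$ converges geometrically to the minimizer. ∎

**Proof of Theorem 2.** We have $\kappa\ge4$, $w\ge12L$ and $L\sqrt K\le\kappa\gamma$.

*Step 1: the window has bounded dimension.* Both $\lambda$ and $w$ are $O(\gamma/\sqrt K)$. By Lemma 2, for $K\ge K_0$,

$$
\|M_0-2A\|_2+6w\le(2-\varepsilon/4)\gamma.
$$

Suppose $\mu_i(M_0)$ lies in the window. Since $\mu$ is the midpoint of $\mu_K(M_0)$ and $\mu_{K+1}(M_0)$, both of these lie in the window too. If $i>K$, then

$$
\mu_i(M_0)\ge\mu_K(M_0)-6w\ge\mu_K(2A)-(2-\varepsilon/4)\gamma\ge\mu_i(2A)+\varepsilon\gamma/4.
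$$

If $i\le K$, the symmetric argument gives $\mu_i(M_0)\le\mu_i(2A)-\varepsilon\gamma/4$. Since $\|M_0-2A\|_F\le\kappa\gamma$, Hoffman–Wielandt yields $\operatorname{rank}W\le16\kappa^2/\varepsilon^2$.

*Step 2: a minimizer is a fixed point of some $T_B$.* Let $X^\star$ be a global minimizer, $M^\star=M(X^\star)$ and $d=\|X^\star-P\|_F$. By (5) and convexity,

$$
0\ge F(X^\star)-F(P)\ge\gamma d^2-L\sqrt K\,d.
$$

Hence $d\le\kappa$ and $\|M^\star-M_0\|_F\le w/3$. By Lemma 1 and Weyl's inequality, the eigenvalues of $M^\star$ exceed $\mu-w$ on the range of $X^\star$ and are below $\mu+w$ on its kernel. Diagonalizing $X^\star$ and $M^\star$ together shows that $C=X^\star-\sigma(M^\star)$ satisfies

$$
\|C\|_2\le1,\qquad \chi(M^\star)C\chi(M^\star)=C.
$$

Let $W^\star$ be the spectral projection of $M^\star$ for $[\mu-2w,\mu+2w]$. Davis–Kahan gives $\|(I-W)W^\star\|_F\le1/3$, so $W^\star WW^\star\succeq\frac89W^\star$. Using the pseudoinverse, put

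$$
R=WW^\star(W^\star WW^\star)^+,\qquad B^\star=RCR^T.
$$

Then $W^\star R=W^\star$ and $\|R\|_2^2\le9/8$. Thus $B^\star=WB^\star W$ and $\|B^\star\|_2\le9/8$. Since $\chi(M^\star)=\chi(M^\star)W^\star$, we obtain $T_{B^\star}(X^\star)=X^\star$.

*Step 3: contraction.* For $\|B\|_2\le2$, the Frobenius Lipschitz constant of $T_B$ on symmetric matrices is at most

$$
L\Big(\frac1{2w}+\frac4w\Big)<\frac12.
$$

Choose $B$ in the net within $\xi$ of $B^\star$. Then

$$
\|T_B(X)-X^\star\|_F\le\tfrac12\|X-X^\star\|_F+\xi.
$$

The final iterate is within $3\xi$ of $X^\star$, and its rounding is within $6\xi$.

On $\mathcal P_K$, the function $F$ is $(2\|A\|_F+L\sqrt K)$-Lipschitz. By Step 1, the net has size polynomial in $1/\xi$. Polynomially many bits of precision suffice: $T_B$ is a contraction, and the inequalities needed for $W$ have slack when $M_0$ is slightly perturbed. This proves tractability. ∎

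**Proof of Theorem 3.** We use the following result [13]. Let $\mathcal Q:\mathbb R^N\to\mathbb R^k$ be a rational quadratic map and $p$ a rational polynomial of degree $d$. For fixed $k$ and $d$, one can compute in polynomial time a set of algebraic points, in real univariate representation, that meets every connected component of $\{p\circ\mathcal Q=0\}$.

Choose a rational $\delta>0$ with $h=0$ on $[-\delta,\delta]$. Call row $i$ of $X\in\mathcal P_K$ *heavy* if $X_{ii}\ge\delta^2$. There are at most $K/\delta^2$ heavy rows. For an index set $J$, define

$$
f_J(X)=-2\langle A,X\rangle+\lambda\sum_{i,j\in J}h(X_{ij}).
$$

Since $X_{ij}^2\le X_{ii}$, we have $f=f_J$ whenever $X_{ii}\le\delta^2$ for all $i\notin J$. Let

$$
\mathcal Z_J=\{U\in\mathbb R^{n\times K}:\ U^TU=I,\ \ (UU^T)_{ii}\ge\delta^2\ (i\in J),\ \ f_J(UU^T)\le\tau\}.
$$

Suppose $\min f\le\tau$. Among projections with $f\le\tau$, choose $UU^T$ with the most heavy rows, and let $J$ be its heavy set. We claim that $f\le\tau$ on the whole component of $\mathcal Z_J$ containing $U$.

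This component is semialgebraic, hence path connected. Suppose a row outside $J$ becomes heavy along a path from $U$. At the first such time we still have $f=f_J\le\tau$, and the heavy set is larger than $J$. This contradicts the choice of $U$. So $f=f_J$ on the component, which proves the claim.

It therefore suffices to sample every component of $\mathcal Z_J$ for all $|J|\le K/\delta^2$, and to test $f\le\tau$ at the samples. Split $\mathcal Z_J$ into boundedly many closed sets by choosing a polynomial piece of $h$ for each entry in $J\times J$. Replace the inequalities by equations with squared slack variables, and sum the squares of all equations. The result has the form $p\circ\mathcal Q=0$, where $\mathcal Q$ lists the entries of $U^TU$ and $(UU^T)_{J\times J}$, the number $\langle A,UU^T\rangle$, and the squared slacks. Both $k$ and $d$ are bounded, so [13] applies. Bisection on $\tau$ gives tractability. ∎

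## Appendix B. Proofs for Section 5

All real data below can be computed to polynomially many bits. Rounding them changes $\min F$ and $\gamma$ negligibly.

**Proof of Lemma 3.** Put $(X',S')=(X,S)$ if $s=1$, and $(X',S')=(I-X,I-S)$ if $s=-1$. In both cases $\operatorname{rank}X'=\operatorname{rank}S'+1$ and $S'V=0$. Define the non-negative numbers

$$
a_1=\langle S',I-X'\rangle,\qquad a_2=\langle I-S'-VV^T,X'\rangle,\qquad a=a_1+a_2.
$$

Substituting (4) gives

$$
F(X)=\text{const}+\theta a_1+Ta+\Phi(X),\qquad \Phi(X)=D(X)+s\langle VBV^T,X-S\rangle.\tag{6}
$$

At $X_y$ we have $a=0$ and $\Phi(X_y)=D(X_y)+y^TBy$. This proves the upper bound on $\min F$.

For the lower bound, a dimension count gives a unit vector $x$ in the range of $X'$ and the kernel of $S'$. It satisfies

$$
\|X'-xx^T-S'\|_F^2=2a_1,\qquad 1-\|V^Tx\|^2\le a_2.
$$

Thus some unit $y$ has $\|xx^T-Vyy^TV^T\|_F^2\le2a_2$, and so $\|X-X_y\|_F\le2\sqrt a$. The gradient of $\Phi$ is $\ell$-Lipschitz and has norm at most $\ell+\|B\|_F$ at $X_y$. Therefore

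$$
Ta+\Phi(X)\ge\Phi(X_y)+(T-2\ell)a-2(\ell+\|B\|_F)\sqrt a\ge\Phi(X_y)-\frac{2(\ell+\|B\|_F)^2}{T}.\qquad∎
$$

**Proof of Lemma 4.** Write $Z=U_0U_0^T$, where $U_0$ has $K-1$ columns. The matrix $U=[U_0,E]$ satisfies $U^TU\preceq I$. Append below it $k$ copies of $(I-U^TU)^{1/2}/\sqrt k$. The resulting matrix $[U_1,V]$ has orthonormal columns.

Take $S=U_1U_1^T$ and $s=1$. The upper left block of $X_y$ is $Z+Eyy^TE^T$. Every other entry has magnitude at most $k^{-1/2}$, so by (3) these entries contribute at most $bK/\sqrt k$ to $H$ in absolute value. Moreover,

$$
H(X_y)=D(X_y)+H(S)+y^TV^Th'(S)Vy.
$$

Apply Lemma 3 with $B+V^Th'(S)V$ in place of $B$, with $\theta=0$, and with polynomially large $k$ and $T$. ∎

**Proof of Lemma 5.** Let $G$ be a graph with $N$ vertices, edge set $\mathcal E$, adjacency matrix $A_G$ and clique number $\omega$. Computing $\omega$ is NP-hard. The Motzkin–Straus theorem [7] states that

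$$
\max_{\|y\|=1}m_G(y)=1-\frac1\omega,\qquad m_G(y)=2\sum_{\{i,j\}\in\mathcal E}y_i^2y_j^2.\tag{7}
$$

**Case (a).** Let $\varsigma$ be uniform on a polynomial-size space of four-wise independent unbiased signs [16]. On the unit sphere, $\mathbb E\langle\varsigma,y\rangle^4=3-2\sum_ky_k^4$. Hence, for $i\ne j$,

$$
12y_i^2y_j^2+3=(y_i+y_j)^4+(y_i-y_j)^4+2\sum_{k\ne i,j}y_k^4+\mathbb E\langle\varsigma,y\rangle^4.
$$

Both $m_G$ and $\|y\|^4-m_G$ are non-negative combinations of the monomials $y_i^4$ and $y_i^2y_j^2$. On the sphere, each is therefore a sum of polynomially many fourth powers, up to a known constant. Use the first for the minus sign and the second for the plus sign, with $B=0$.

**Case (b).** Following [9], let $z=(x,y)$ and $p_G(z)=\sum_{\{i,j\}\in\mathcal E}x_{ij}y_iy_j$. By Cauchy–Schwarz and (7), its maximum $p^\star$ on the unit sphere satisfies $(p^\star)^2=\frac2{27}(1-1/\omega)$. This settles the minus sign.

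For the plus sign, minimize $(t^3+\nu p_G(z))^2-\frac34t^2$ over $t^2+\|z\|^2=1$, where $\nu>0$. Omit the term $\nu^2p_G^2\in[0,\nu^2]$, put $a=t^2$, and optimize over the direction of $z$. What remains is

$$
-\tfrac14+(a-\tfrac12)^2(a+1)-2\nu p^\star(a(1-a))^{3/2}.
$$

This is minimized at $a=1/2$, with value $-(1+\nu p^\star)/4$. An inverse-polynomial $\nu$ therefore reveals $\omega$.

**Case (c).** For an integer $1\le\omega_0<N$, let

$$
C=\frac1N\big((1-1/\omega_0)\mathbf 1\mathbf 1^T-A_G\big),\qquad\text{so that }\|C\|_2\le1.
$$

Write $y=y_+-y_-$ for the positive and negative parts. If $\omega\le\omega_0$, then (7) gives $y_+^TCy_+\ge0$, so $y^TCy\ge-3\|y_-\|$ whenever $\|y\|\le1$. If $\omega>\omega_0$, the normalized indicator of an $(\omega_0+1)$-clique has $y^TCy\le-N^{-2}$.

The objectives are even. For the minus sign we may therefore assume $\|y_+\|^2\ge1/2$, and then

$$
1-\phi(y)^2=4\|y_+\|^2\|y_-\|^2\ge2\|y_-\|^2.
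$$

For the plus sign, use a unit vector $(t,y)$ and assume $t\le0$. Then

$$
\phi(t,y)^2+2\|y\|^2-\tfrac34=4\big(\|y_+\|^2-\tfrac14\big)^2+2\|y_-\|^2.
$$

Add $\nu y^TCy$ to either expression. The minimum is at least $-9\nu^2/8$ if $\omega\le\omega_0$, and at most $-\nu/(4N^2)$ otherwise. Taking $\nu=1/(9N^2)$ separates the two cases. ∎

**Proof of Theorem 4.** For types II and III, choose $u=(1)$ or $u=(1,-1)^T/\sqrt2$, and put $\bar h(t)=H(tuu^T)$. Thus $\bar h(t)$ is $h(t)$ or $2h(t/2)+2h(-t/2)$, and

$$
H(Y\otimes uu^T)=\sum_{i,j}\bar h(Y_{ij}).
$$

For type II, one of the choices makes $\bar h$ not identically zero on $[0,1]$. For type III, one makes it a nonzero polynomial on some $[0,t_1]$. Indeed, if the first choice fails, then the second equals $2h(-t/2)$ on the relevant interval.

Given vectors $v_1,\dots,v_m$, write $x_i=\langle v_i,y\rangle$ and define $E$ by $Ey=\sqrt\tau\,x\otimes u$. Here $\tau$ is an inverse polynomial, chosen last. Below, "poly" denotes polynomial bounds independent of $\tau$.

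**Case 1: type II.** Choose a rational $t_0\in(0,1)$, not a breakpoint, with $\bar h''(t_0)\ne0$. Take $Z=t_0I_m\otimes uu^T$ and $K=m+1$. For small $\tau$ we have $Z+EE^T\preceq I$, and $\bar h(\tau x_ix_j)=0$. Therefore

$$
H(Z+Eyy^TE^T)=m\bar h(t_0)+\tau\bar h'(t_0)\sum_ix_i^2+\frac{\tau^2}2\bar h''(t_0)\sum_ix_i^4+O(\tau^3\,\mathrm{poly}).
$$

The quadratic term can be absorbed into the free matrix $B$. Lemmas 4 and 5(a) give hardness.

**Case 2: type III.** The identity

$$
24a_1a_2a_3=\sum_{s_2,s_3=\pm1}s_2s_3(a_1+s_2a_2+s_3a_3)^3
$$

expresses any cubic form as $p(y)=\sum_ix_i^3$ with polynomially many $v_i$. We may also assume that $\Sigma=\sum_iv_iv_i^T$ is a multiple of $I$. To arrange this, append the columns of $\big(((\operatorname{tr}\Sigma)I-\Sigma)/2\big)^{1/2}$ with both signs, which leaves $p$ unchanged.

By (3), the nonzero polynomial $\bar h$ on $[0,t_1]$ is divisible by $t^3$. Hence there is an inverse-polynomial $t_0\le\min\{t_1/2,1/(2m)\}$ with $|\bar h'''(t_0)|\ge1/\mathrm{poly}$. Take the rank-one matrix $Z=t_0\mathbf 1\mathbf 1^T\otimes uu^T$. For small $\tau$ we have $Z+EE^T\preceq I$ and

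$$
H(Z+Eyy^TE^T)=\sum_{k=0}^3\frac{\tau^k\bar h^{(k)}(t_0)}{k!}\Big(\sum_ix_i^k\Big)^2+O(\tau^4\,\mathrm{poly}).
$$

The terms $k=0,2$ are constant on the sphere, and the term $k=1$ is absorbed into $B$. The term $k=3$ is a nonzero multiple of $p(y)^2$. Lemmas 4 and 5(b) give hardness for every fixed $K\ge2$.

**Case 3: type IV.** Suppose $S$ has a direct summand equal to $0$ if $s=1$, or to $I$ if $s=-1$. Let $z=Vy=y\otimes\mathbf 1_k/\sqrt k$ be supported on this summand. Then $|z_iz_j|\le1/k$ and $\sum_iz_i^4\le1/k$. The diagonal contributes $O(1/k)$ to $D(X_y)$, so (3) gives

$$
D(X_y)=\sum_{i\ne j}h(sz_iz_j)+O(1/k)=\frac{s\Delta}4\phi(y)^2+O(1/k).\tag{8}
$$

Take $s=1$ and $S=I_{K-1}\oplus0$. Lemmas 3 and 5(c), with polynomially large $k$ and $T$, give hardness. ∎

**Proof of Lemma 6.** We use the bases of [12]. Index the coordinates of $\mathbb R^{q^2}$ by the plane $\mathbb F_q^2$. For each of the $q$ finite slopes, the lines of that slope partition the plane. Placing the rows of a normalized $q\times q$ Hadamard matrix on each line gives an orthonormal basis. Lines of different slopes meet once, so vectors from different bases have inner product $\pm1/q$.

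Take all these vectors and their negatives, and let $Q$ be their Gram matrix divided by $2q$. Their outer products sum to $2qI$, so $Q$ is a projection of rank $q^2$. The vectors sum to zero, so $Qe=0$.

Between different bases, both $|Q|$ and $q\,ee^T$ have entries $1/(2q^2)$. Within one basis, their row sums are $1/q$ and $1$, respectively. The absolute row sums of the difference are therefore at most 2. ∎

**Proof of Theorem 5.** Take an instance of Lemma 5(c) with the plus sign, and multiply its objective by $|\Delta|/4$. Call the resulting quadratic matrix $B$. Put $s=\operatorname{sgn}\Delta$ and $\theta=|\Delta|q/2$, and define

$$
S=\begin{cases}Q\oplus0,&s=1,\\ (Q+ee^T)\oplus I,&s=-1.\end{cases}
$$

Let $Vy=y\otimes\mathbf 1_k/\sqrt k$ in the second block, whose order we call $n_2$. Define $A$ by (4). By Lemma 3 and (8), polynomially large $k$ and $T$ make $\min F$ determine the answer to the given instance. These choices do not depend on $q$.

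It remains to compute the eigengap. Extend $e$ by zeros, and let $P=S+s\,ee^T$. This is a projection of rank $K$, where $K=q^2+1$ if $s=1$ and $K=q^2+n_2$ if $s=-1$. Equation (2) and Lemmas 2 and 6 give

$$
\|h'(Q)-s\theta\,ee^T\|_2\le|\Delta|+b.
$$

Also $\|h'(Q+ee^T)-h'(Q)\|_F\le\ell$ and $\|h'(I)\|_2\le\ell$. Substituting into (4),

$$
\|2A-\theta P\|_2\le3T+\|B\|_2+O(1).
$$

Consequently $\gamma=|\Delta|q/4+O(T+\|B\|_2)$, while $q\le\sqrt K\le q+\sqrt{n_2}$. A sufficiently large power of two $q$, still of polynomial size, gives $K\ge K_0$ and $|\Delta|\sqrt K\le(4+\varepsilon)\gamma$. The last assertion follows by increasing $K_0$. ∎

**Proof of Proposition 1.** Every reduction above ends with Lemma 3. Replace $S$ by $S\oplus1$ and append a zero row to $V$. This increases $K$ by one and leaves $D(X_y)$ unchanged. Let $A_1$ be the resulting matrix and $u_0$ the new coordinate vector.

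Adding $tu_0u_0^T$ to $A_1$, with $t\ge0$, adds $2t(1-u_0^TXu_0)$ to (6), up to a constant. This term is non-negative and vanishes at every $X_y$. So Lemma 3 remains valid.

Let $O$ rotate $u_0$ by a small angle $\zeta$ toward the all-ones direction of the original $n$ coordinates. Every entry of $Ou_0$ is at least $\zeta/(2\sqrt n)$. Moreover,

$$
|H(OXO^T)-H(X)|\le2\ell(K+1)\zeta\qquad(X\in\mathcal P_{K+1}).
$$

Conjugating the affinity matrix by $O$ thus changes the optimum by at most this amount, whatever the value of $t$. Choose $\zeta$ inverse polynomial and then $t>4n\|A_1\|_2/\zeta^2$. The matrix $O(A_1+tu_0u_0^T)O^T$ has positive entries, and its $(K+1)$-th eigengap is the original $\gamma$. Adding a multiple of $I$ makes it positive definite and changes $F$ by a constant. ∎
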